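# Topology Changes the Stability Limit of Diffusion LMS by Only a Logarithmic Factor: Bounded-Degree Networks with White Inputs and Optimal Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fusion center lets $M$ nodes run the diffusion least mean square (DLMS) algorithm with normalized step-sizes up to $2M/(M+\kappa)$. Here $\kappa=N+\psi-2$, $N$ is the filter length and $\psi$ is the input kurtosis. This paper determines how much of that range survives on a connected graph of bounded degree, when the combination weights are the best possible time-varying doubly stochastic ones. The analysis assumes the independence theory, white nodal inputs with slowly varying powers, and one normalized step-size for all nodes. For every such graph, the mean-square stability limit lies between constant multiples of $\min\{M/\kappa,\,1/(\sqrt\kappa\log\kappa)\}$ and $\min\{M/\kappa,\,1/\sqrt\kappa\}$. The first expression is the true order on lines and rings, and the second is the true order on expanders. By contrast, fixed symmetric weights on a line cannot exceed order $\kappa^{-2/3}$. The weights constructed here are explicit and periodic. Each node stores one estimate and communicates with at most one neighbor per iteration. If $M\log M=o(\sqrt\kappa)$, these weights recover the stability limit of the fusion center to first order. On lines and rings this condition is also necessary.

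**KEYWORDS:**

Adaptive Filters, Diffusion Algorithms, Fusion Center, Mean-Square Stability, Time-Varying Combination Weights

# 1 INTRODUCTION

Eweda, Bershad and Bermudez [1] analyzed the DLMS algorithm and its normalized version (DNLMS) for a network with a fusion center (FC). They found that the nodes stabilize one another: the admissible step-size, and with it the convergence speed, grows almost in proportion to the number of nodes. They offered the FC as a simple model from which to design general diffusion networks. Two questions follow. How much of this stabilization can a network without an FC achieve? When is the FC model a correct description of such a network?

The classical theory [2-4] compares diffusion with centralized processing mainly for a fixed network and small step-sizes. Its general stability conditions involve large Kronecker products and do not identify the best weights. The closest earlier work is by Vogels, Hendrikx and Jaggi [5]. For isotropic Gaussian inputs, they expressed the convergence rate at large step-sizes through an effective number of neighbors. Their theory evaluates given weights, and it indicates a polynomial gap between rings and well-connected graphs. The time-varying topologies of [6, 7] mix quickly, but need links between distant nodes. Lifted chains [8] and relay schemes [9] accelerate communication on a given graph, but enlarge the state kept at each node.

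The present paper leaves the algorithm and the graph unchanged, and optimizes over all time-varying doubly stochastic weights. The statistical model is that of [1] for slow power variations, with a common normalized step-size. The gap between topologies then almost disappears. All connected bounded-degree graphs with $M$ nodes have the same stability limit up to a factor $O(\log\kappa)$, and this factor is attained between a long ring and an expander. In particular, a ring keeps a gain proportional to $M$ up to about $\sqrt\kappa/\log\kappa$ nodes. With fixed symmetric weights, a line loses this gain beyond about $\kappa^{1/3}$ nodes.

The difficulty is that gradient noise enters at every iteration. Fast global averaging is therefore not enough. The weights must spread a disturbance at all spatial scales at once, starting from any node and any time. A related problem is that of unpredictable paths [10]. Häggström and Mossel [11] built nearest-neighbor processes whose position $t$ steps ahead can be guessed with probability at most $C/(tf(t))$, for any decreasing $f$ with $\sum f(t)/t<\infty$. Hoffman [12] showed that this condition is necessary. The same summability across scales is behind the logarithm found here. Those results do not apply directly, however. The processes of [11] carry hidden memory, while combination weights depend only on the node and the time. The bound of [12] concerns the most predictable history, while instability must be deduced from averages.

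Section 2 gives the model and the main theorem. Section 3 derives stability conditions, and Section 4 constructs the weights. Section 5 proves that the construction has the best possible order on one-dimensional networks. Section 6 completes the comparison with the FC, and Section 7 concludes. All results are analytical.

## 2 FORMULATION OF THE PROBLEM

### 2.1 The DLMS Algorithm with Time-Varying Weights

The nodes $1,\dots,M$ form a connected undirected graph $G$ with maximum degree $\Delta$. Node $j$ observes the $N$-vector $X_j(n)$ and

$$d_j(n)=X_j^T(n)H(n)+n_j(n),\qquad H(n+1)=H(n)+Q(n). \tag{1}$$

The adapt-then-combine DLMS algorithm is

$$\theta_j(n+1)=W_j(n)+\mu_j(n)\,[d_j(n)-X_j^T(n)W_j(n)]\,X_j(n), \tag{2}$$

$$W_k(n+1)=\sum_{j=1}^M a_{kj}(n)\,\theta_j(n+1). \tag{3}$$

A *schedule* is a deterministic sequence of nonnegative matrices $A(n)=[a_{kj}(n)]$ with unit row sums, where $a_{kj}(n)=0$ unless $j=k$ or $j$ is a neighbor of $k$. It is *doubly stochastic* if the column sums also equal one. The uniformly weighted FC corresponds to $a_{kj}(n)=1/M$ on the complete graph.

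### 2.2 Nodal Input Signal Model

The inputs and step-sizes are

$$X_j(n)=\sigma_{xj}(n)S_j(n),\qquad \mu_j(n)=\lambda/\sigma_{xj}^2(n). \tag{4}$$

The entries of $S_j(n)$ are i.i.d., with zero mean, unit variance and kurtosis $\psi$. The powers $\sigma^2_{xj}(n)$ are deterministic and bounded away from zero. They may be periodic, with different periods at different nodes. The noise $n_j(n)$ has zero mean and variance $\sigma_{nj}^2$. The increment $Q(n)$ has zero mean and covariance $\sigma_q^2I$.

The variables $S_j(n)$, $n_j(n)$ and $Q(n)$ are independent over all $j$ and $n$, and independent of the initial conditions. Thus the independence theory and the slow-variation form [1, eq. (34)] of the input covariance are adopted as the model. No further approximation is made.

Let $MSD_k(n)=E\|W_k(n)-H(n)\|^2$. All nodes start from the same vector, with $MSD_k(0)=m_0\in(0,\infty)$. Denote

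$$\kappa=N+\psi-2,\qquad \gamma=(1-\lambda)^2,\qquad \nu_j(n)=N\sigma_{nj}^2/\sigma_{xj}^2(n). \tag{5}$$

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is indicated.

### 2.3 The Design Problem and the Main Result

The network is *stable* if $\sup_{k,n}MSD_k(n)<\infty$. Let $\lambda^*(G)$ be the supremum of the $\lambda>0$ for which some doubly stochastic schedule is stable. The limit of the FC is $\lambda_{FC}=2M/(M+\kappa)$ [1, eq. (53)]. The cost of having no FC is measured by

$$\Lambda(G)=\frac1{\lambda^*(G)}-\frac1{\lambda_{FC}}. \tag{6}$$

A graph has *bandwidth* at most $w$ if its nodes can be numbered so that neighbors differ by at most $w$. A line has bandwidth 1 and a ring has bandwidth 2.

**Theorem 1.** *Assume the model of Section 2.2, with $M\ge2(\Delta+1)$ and $\kappa\ge4(\Delta+1)$.*

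*(a) For every connected graph,*

$$c\min\{M/\Delta,\ \sqrt{\kappa/\Delta}\}\ \le\ \Lambda(G)\ \le\ C\min\{\Delta M\log^2M,\ \sqrt{\Delta\kappa}\,\log\kappa\}. \tag{7}$$

*The upper bound is achieved by a periodic schedule in which each node communicates with at most one neighbor per iteration. The lower bound also holds if schedules that are not doubly stochastic are admitted.*

*(b) If $G$ has bandwidth at most $w$, then*

$$\Lambda(G)\ge c_w\min\{M\log^2M,\ \sqrt\kappa\,\log\kappa\}. \tag{8}$$

*(c) Suppose that $G$ supports a symmetric stochastic matrix whose eigenvalues, apart from one eigenvalue 1, have modulus at most $\sigma<1$. Then $\Lambda(G)\le C_\sigma\min\{M,\sqrt\kappa\}$.*

Part (b) shows that the upper bound in (7) is sharp for lines and rings. Part (c) shows that the lower bound is sharp for bounded-degree expanders.

## 3 STOCHASTIC ANALYSIS OF THE NETWORK

### 3.1 MSD Behavior

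Let $V_k(n)=W_k(n)-H(n)$. From (1)-(4),

$$V_k(n+1)=\sum_ja_{kj}(n)\big[(I-\lambda S_j(n)S_j^T(n))V_j(n)+\mu_j(n)n_j(n)X_j(n)\big]-Q(n).$$

The matrix $I-\lambda S_jS_j^T$ has mean $(1-\lambda)I$, and its square has mean $(\gamma+\lambda^2\kappa)I$. Hence the $M\times M$ matrix $K(n)=[E\{V_k^T(n)V_l(n)\}]$ satisfies

$$K(n+1)=A(n)\Big[\gamma K(n)+\lambda^2\,\mathrm{Diag}_j\{\kappa K_{jj}(n)+\nu_j(n)\}\Big]A^T(n)+N\sigma_q^2\mathbf 1\mathbf 1^T. \tag{9}$$

This is the mechanism of [5], written for time-varying weights. Let $P_{n,s}=A(n-1)\cdots A(s)$. Iterating (9) yields

$$MSD_k(n)=f(n)+\lambda^2\sum_{t=1}^n\gamma^{t-1}\sum_jP_{n,n-t}(k,j)^2\big[\kappa\,MSD_j(n-t)+\nu_j(n-t)\big], \tag{10}$$

where $f(n)=\gamma^nm_0+N\sigma_q^2\sum_{t=0}^{n-1}\gamma^t$.

For $0<\lambda<2$, $m\ge1$ and $\lambda_m=2m/(m+\kappa)$, direct calculation gives

$$1-\frac{\lambda^2\kappa}{m(1-\gamma)}=\frac{2\lambda}{2-\lambda}\Big(\frac1\lambda-\frac1{\lambda_m}\Big). \tag{11}$$

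### 3.2 A Sufficient Condition for Stability

Define

$$u_t=\sup_{s,k}\sum_jP_{s+t,s}(k,j)^2,\qquad e_t=\sup_{s,k,j}P_{s+t,s}(k,j). \tag{12}$$

The rows sum to one, so $u_t\le e_t$.

**Lemma 1.** *Suppose that $\sum_{t\ge1}(u_t-1/m)_+\le R$. The network is stable whenever*

$$\frac1\lambda-\frac1{\lambda_m}>\min\{2mR,\ \sqrt{\kappa R}\}.$$

*Proof.* Denote the left side by $F$. We have $\lambda<2$, $\lambda<2m/\kappa$ and $\lambda<1/F$. Either term of the minimum therefore gives $\lambda\kappa R<F$. From (11),

$$\lambda^2\kappa\sum_t\gamma^{t-1}u_t\le1-\lambda F+\lambda^2\kappa R<1 .$$

Since $f$ and $\nu_j$ are bounded, induction in (10) bounds $MSD_k(n)$ uniformly. ∎

### 3.3 Necessary Conditions for Stability

A doubly stochastic schedule defines a Markov chain $Y_n$ with uniform marginals and $\Pr\{Y_{n+1}=k\mid Y_n=j\}=a_{kj}(n)$. Write $\mathsf H$ for Shannon entropy, and let

$$h(s,n)=\mathsf H(Y_n|Y_s)=\mathsf H(Y_s|Y_n).$$

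This is also the average entropy of the rows of $P_{n,s}$.

For a bounded sequence $z(s)$, let $\langle z(s)\rangle$ be the limit of $L^{-1}\sum_{s<L}z(s)$ along a fixed subsequence of values of $L$. A diagonal argument provides one subsequence along which all the countably many averages used below exist. These averages are invariant under shifts of $s$. Put

$$h_t=\langle h(s,s+t)\rangle. \tag{13}$$

Then $h_t\le\log M$, and $h_t$ is nondecreasing by the data processing inequality.

**Lemma 2.** *For any schedule, stability implies $\lambda<2$, $\lambda^2\kappa\le\Delta+1$, and*

$$\lambda^2\kappa\Big[\frac1{M(1-\gamma)}+D\Big]\le1 \tag{14}$$

*with $D=1/(\Delta+1)-1/M$. If the schedule is doubly stochastic and $\lambda<1$, then (14) also holds with*

$$D=\sum_{t\ge1}\gamma^{t-1}\big(e^{-h_t}-1/M\big). \tag{15}$$

*Proof.* The sum of squares of a row of $P_{n,n-t}$ is at least $\ell_t$, where $\ell_1=1/(\Delta+1)$ and $\ell_t=1/M$ for $t\ge2$. Put $b_t=\lambda^2\kappa\gamma^{t-1}\ell_t$ and $y(n)=\min_kMSD_k(n)$. By (10), $y(n)\ge\sum_{t\le n}b_ty(n-t)$, so $y(n)>0$ for all $n$.

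If $\sum b_t>1$, there are $T$ and $z>1$ with $\sum_{t\le T}b_tz^{-t}\ge1$. Induction then shows that $y(n)$ is at least a positive multiple of $z^n$. Hence stability requires $\sum b_t\le1$, which gives the first assertion.

For the second assertion, take positive $\alpha_1,\dots,\alpha_T$ with sum one. Drop $f$, $\nu_j$ and the terms $t>T$ from (10). Apply Jensen's inequality with the probabilities $\alpha_tP_{n,n-t}(k,j)$, and average over $k$. With $l(n)=M^{-1}\sum_k\log MSD_k(n)$, the unit column sums give

$$l(n)\ge\sum_{t=1}^T\alpha_t\Big[\log\frac{\lambda^2\kappa\gamma^{t-1}}{\alpha_t}-h(n-t,n)+l(n-t)\Big],\qquad n\ge T.$$

Sum over $T\le n\le L$. The differences $l(n)-l(n-t)$ telescope, and stability bounds their sum from above uniformly in $L$. Dividing by $L$ and passing to the limit yields

$$\sum_{t\le T}\alpha_t\log\big(\lambda^2\kappa\gamma^{t-1}e^{-h_t}/\alpha_t\big)\le0 .$$

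The choice $\alpha_t\propto\gamma^{t-1}e^{-h_t}$ gives $\lambda^2\kappa\sum_{t\le T}\gamma^{t-1}e^{-h_t}\le1$. Let $T\to\infty$. ∎

## 4 DESIGN OF THE COMBINATION WEIGHTS

A *round* is a combination matrix that acts on disjoint edges by blocks $\begin{bmatrix}a&1-a\\1-a&a\end{bmatrix}$ with $0\le a\le1$, and leaves the other nodes unchanged. The value of $a$ may differ between edges. The case $a=0$ swaps the estimates of two neighbors. Rounds are doubly stochastic.

**Theorem 2.** *For every connected graph and every integer $2\le m\le M$, there is a periodic schedule of rounds such that*

$$\sum_{t\ge1}\Big(e_t-\frac1m\Big)_+\le C_0\,\Delta\log^2m, \tag{16}$$

*where $C_0$ is an absolute constant.*

The construction labels the estimates by binary words and averages over one bit at a time. Bringing together the labels that differ in bit $i$ takes about $2^i$ steps on a line. The slow operations must be interrupted by the fast ones, without the interruptions slowing each other down. Section 4.1 solves this problem.

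### 4.1 A Moving Arrangement of Binary Labels

Fix $J\ge1$. The labels are the words $\omega\in\{0,1\}^J$, whose bits are indexed by the *levels* $0,\dots,J-1$. Level $i$ has an offset $o_i$, initially equal to $2^i$. Label $\omega$ is placed at the point

$$\varphi(\omega)=\sum_{i=0}^{J-1}\omega_i\,o_i. \tag{17}$$

A *move* changes one offset continuously by $+1$ or $-1$. An *excursion* of level $i$ consists of $2^i$ moves that take $o_i$ from $2^i$ to $0$, followed by $2^i$ moves that take it back. The instant at which $o_i=0$ is its *turn*.

Define infinite sequences of moves as follows.

- $\mathcal W_{J-1}$ repeats the excursion of level $J-1$ forever.
- For $i=J-2,\dots,0$, the sequence $\mathcal W_i$ is obtained from $\mathcal W_{i+1}$ by inserting an excursion of level $i$ after its $r$-th move, for every $r\equiv2^i\pmod{J2^{i+1}}$.

**Lemma 3.** *The sequence $\mathcal W_0$ is periodic and has the following properties.*

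*(i) In the middle of each move the points (17) are distinct, so they order the labels. The orders belonging to consecutive moves differ by exchanges of disjoint adjacent pairs.*

*(ii) The orders just before and just after a turn of level $i$ coincide. In this order, labels that differ only in bit $i$ are adjacent.*

*(iii) Among any $17J2^i$ consecutive instants between moves there is a turn of level $i$.*

*Proof.* Periodic insertions into a periodic sequence preserve periodicity.

We show by downward induction that $\mathcal W_i$ is a concatenation of *runs* of $2^i$ moves with two properties:

1) A run takes one offset monotonically from a multiple of $2^i$ to a neighboring multiple.

2) During a run, the other $J-1$ offsets are odd multiples of $2^0,2^1,\dots,2^{J-2}$, in some order.

Both are clear for $\mathcal W_{J-1}$. An excursion of level $i$ is inserted at the midpoint of a run of $\mathcal W_{i+1}$. The interrupted offset is then an odd multiple of $2^i$. While frozen, it takes the place in property 2) of the offset $o_i=2^i$, which starts to move. Cutting every old run and every inserted excursion into halves completes the induction. Turns lie between runs, so nothing is ever inserted at a turn.

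Consider a move of level $j$ in $\mathcal W_0$. By property 2), no nontrivial combination of the other offsets with coefficients in $\{0,\pm1\}$ vanishes. Hence $\varphi$ is injective on each of the two sets $\{\omega_j=0\}$ and $\{\omega_j=1\}$. In the middle of the move, one set occupies integers and the other half-integers, so all points are distinct.

At either end of the move the points are integers, and each is occupied at most twice. Differences between points change by at most $1/2$ in half a move. The middle order therefore agrees with every strict inequality that holds at either end. Consequently, the orders of two consecutive moves can differ only inside the tied pairs at their common end. This proves (i).

At a turn of level $i$, the tied pairs are exactly those that differ only in bit $i$. The offsets are the same in the middles of the two adjoining moves. This proves (ii).

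In $\mathcal W_i$, at most $(J+1)2^{i+1}$ moves precede the first turn of level $i$ or separate two consecutive ones. Inserting level $i'<i$ turns a stretch of $L$ moves into one of at most $(1+1/J)L+2^{i'+1}$ moves. The final length is therefore at most

$$(1+1/J)^i\big[(J+1)2^{i+1}+2^{i+1}\big]\le6eJ2^i<17J2^i .$$

This proves (iii). ∎

### 4.2 Schedule for a Line

Consider first a line with $m=M$. Let $J$ be the largest integer with $J2^J\le M$, and let $g=\lfloor M/2^J\rfloor$. Then $J\le g\le2J+1$. Assign to each label a group of $g$ or $g+1$ estimates, with $M$ estimates in total. The groups occupy consecutive segments of the line, in the order given by Lemma 3.

Each instant between two moves defines one *stage*.

- At a turn of level $i$, take each pair of groups whose labels differ only in bit $i$. Replace all their estimates by the mean over both groups.
- At any other instant, exchange the adjacent groups prescribed by Lemma 3(i).

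Here the words "replace" and "exchange" describe the product of the combination matrices in the stage. The adaptation (2) continues at every iteration. By the Appendix, a stage can be carried out in $\tau=4g+1$ rounds, padded with identity matrices if necessary. The schedule is periodic.

Follow the chain $Y_n$ through whole stages. An exchange preserves its label. A turn of level $i$ redraws bit $i$ and leaves the other bits unchanged. Whatever the past, each value of the new bit has probability between $g/(2g+1)$ and $(g+1)/(2g+1)$. After a turn, the position is uniform within the group.

Suppose that the stages include turns of $d\ge1$ distinct levels. Condition successively at the last turn of each of these levels. Since $d\le J\le g$, every transition probability is at most

$$\frac1g\Big(\frac{g+1}{2g+1}\Big)^d\le\frac{\sqrt e}{g\,2^d}. \tag{18}$$

If $d=J$, every transition probability is also at least

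$$\frac1{g+1}\Big(\frac g{2g+1}\Big)^J\ge\frac{e^{-1/2}}{(g+1)2^J}\ge\frac1{4M}. \tag{19}$$

Bounds that hold for all entries of a matrix survive multiplication on either side by doubly stochastic matrices. Incomplete stages at the ends of an interval are therefore harmless.

Put $t_i=18J2^i\tau$. An interval of at least $t_i$ rounds contains $17J2^i$ whole stages, and hence turns of all levels $0,\dots,i$. From (18),

$$e_t\le\frac1{g\,2^i}\qquad\text{for } t\ge t_i,\quad 0\le i\le J-1. \tag{20}$$

Since $M\le2g2^J$, the product over at least $t_{J-1}$ rounds has all its entries in $[1/(4M),\,4/M]$. In particular, it equals $\frac14M^{-1}\mathbf 1\mathbf 1^T+\frac34P'$ with $P'$ doubly stochastic. Split a longer interval into $r+1$ such pieces. Using this decomposition for $r$ pieces and the bound $4/M$ for the remaining one gives

$$e_t\le\frac1M+\frac3M\Big(\frac34\Big)^r\qquad\text{for } t\ge(r+1)\,t_{J-1}. \tag{21}$$

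From $e_t\le1$, (20), (21), $\tau\le5g$ and $g2^J\le M$,

$$\sum_{t\ge1}\Big(e_t-\frac1M\Big)\le t_0+\sum_{i=0}^{J-2}\frac{t_i}{g2^i}+\frac{12\,t_{J-1}}M\le90Jg+90J^2+540J\le C\log^2M. \tag{22}$$

For $m<M$, cut the line into segments of $m$ nodes, the last having between $m$ and $2m-1$ nodes. Run the above schedule on each segment. Only two segment lengths occur, so adding the two bounds (22) proves (16) for a line.

### 4.3 Schedule for an Arbitrary Connected Network

We use the classical ordering of a tree in which successive nodes are at distance at most three [13]. Take a depth-first tour of a rooted spanning tree of $G$, and list the root first. Each even-numbered step of the tour either descends to a node of even depth or ascends from a node of odd depth. List that node.

Every node is listed exactly once. Successive nodes are joined by successive pieces of the tour, each of at most three steps. Call the tree path between two successive nodes a *route*. Each tree edge belongs to at most two routes, so each node belongs to at most $2\Delta$. A route has at most four nodes. Greedy coloring therefore splits the routes into $8\Delta$ classes, each consisting of node-disjoint routes.

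Regard the list as a line. To apply a $2\times2$ block to the ends of a route, swap one estimate along the route until it is next to the other, apply the block, and undo the swaps. This takes at most five rounds. Treating the classes in turn reproduces one round of the line exactly, as a product of $40\Delta$ rounds of $G$.

Any $t$ consecutive rounds of $G$ contain at least $\lfloor t/(40\Delta)\rfloor-1$ whole rounds of the line. The remaining factors are doubly stochastic. Hence, if the sum in (16) equals $R'$ on the line, it is at most $40\Delta(R'+2)$ on $G$. This proves Theorem 2. ∎

## 5 LIMITATIONS OF ONE-DIMENSIONAL NETWORKS

On a line, the chain $Y_n$ reaches at most $2t+1$ nodes in $t$ steps. This gives only $\sum_{t\le T}e^{-h_t}\ge c\log T$. The next theorem supplies a second logarithm.

**Theorem 3.** *For every doubly stochastic schedule on a graph of bandwidth at most $w$, and every integer $T\ge1$,*

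$$\sum_{t=1}^Te^{-h_t}\ge\frac{\log^2T}{32\,(4w+1)^{10}}. \tag{23}$$

The idea is that mixing on any time scale forces two independent copies of the chain to cross and cross back on that scale. All scales must share a bounded rate of crossings.

### 5.1 Mixing Forces Double Crossings

Number the nodes as in the definition of bandwidth. Let $Y_n'$ be an independent copy of the chain. Let $\epsilon_n=\pm1$ be the sign of $Y_n-Y_n'$, with ties decided by independent fair coins.

**Lemma 4.** *Let $r<s<n$ and $(x,y,z)=(Y_r,Y_s,Y_n)$. Then*

$$\Pr\{\epsilon_r=\epsilon_n\ne\epsilon_s\}\ge\frac1{16}\exp\big[-I(x;y)-4I(x;y|z)-5I(z;y|x)\big], \tag{24}$$

*where $I$ denotes mutual information.*

*Proof.* Let $y'$ be a conditionally independent copy of $y$ given $(x,z)$. This device is familiar from entropy proofs of subgraph inequalities [14]. Let $q(b,b')$ be the law of $(y,y')$. For $q(b,b')>0$, let $\alpha_{bb'}$ be the law of $x$ given $(y,y')=(b,b')$. Let $p_b$ be the law of $x$ given $y=b$. Define the relative entropy

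$$D_x(b,b')=\mathrm{KL}\big(\alpha_{bb'}\otimes\alpha_{bb'}\,\big\|\,p_b\otimes p_{b'}\big).$$

Define $D_z$ in the same way with $z$ in place of $x$. The symmetry between $y$ and $y'$ gives

$$E_qD_x=2I(x;y'|y),\qquad E_qD_z=2I(z;y'|y).$$

Now return to the two independent chains, and condition on $(Y_s,Y_s')=(b,b')$ and on $\epsilon_s$. The pair $(Y_r,Y_r')$ has law $p_b\otimes p_{b'}$. Let $p$ be the conditional probability that $\epsilon_r\neq\epsilon_s$. Under $\alpha_{bb'}\otimes\alpha_{bb'}$ the same event would have probability $1/2$. Data processing gives

$$D_x(b,b')\ge\tfrac12\log\frac1{2p}+\tfrac12\log\frac1{2(1-p)}\ge\tfrac12\log\frac1{4p}.$$

Thus $p\ge e^{-2D_x}/4$. The corresponding bound holds at time $n$, and past and future are conditionally independent. By Jensen's inequality under $q$, the left side of (24) is at least

$$\sum_{q(b,b')>0}\frac{e^{-2D_x-2D_z}}{16M^2}\ge\frac1{16}\exp\big[-I(y;y')-4I(x;y'|y)-4I(z;y'|y)\big].$$

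It remains to bound these three terms. Data processing gives $I(y;y')\le I(y;x,z)=I(x;y)+I(z;y|x)$. The Markov property gives $I(x;z|y)=0$, and hence

$$I(x;y'|y)\le I(x;y'|y,z)\le\mathsf H(y'|z)-\mathsf H(y'|x,z)=I(x;y|z).$$

In the same way, $I(z;y'|y)\le I(z;y|x)$. ∎

### 5.2 Summation over the Time Scales

Define

$$\phi_t=\big\langle\Pr\{\epsilon_s\ne\epsilon_{s+t}\}\big\rangle,\qquad \chi_t=\big\langle\Pr\{\epsilon_s=\epsilon_{s+2t}\ne\epsilon_{s+t}\}\big\rangle .$$

Counting the sign changes among three instants gives $2\phi_t-\phi_{2t}=2\chi_t$. Equivalently, $\chi_t/t=\phi_t/t-\phi_{2t}/(2t)$. The sign can change in one step only if $|Y_s-Y_s'|\le2w$. Telescoping therefore yields

$$\sum_{i\ge0}2^{-i}\chi_{2^i}\le\phi_1\le\frac{4w+1}M. \tag{25}$$

In the notation of Lemma 4,

$$I(x;y)=\log M-h(r,s),\quad I(x;y|z)=h(r,n)-h(r,s),\quad I(z;y|x)=h(r,n)-h(s,n).$$

Averaging (24) over time and using convexity of the exponential gives

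$$\chi_t\ge\frac1{16M}\exp\big[h_t-9(h_{2t}-h_t)\big].$$

Inserting this in (25), we obtain

$$\sum_{i\ge0}2^{-i}\exp\big[h_{2^i}-9(h_{2^{i+1}}-h_{2^i})\big]\le16(4w+1). \tag{26}$$

Let $J=\lfloor\log_2T\rfloor+1$, and let $\Gamma$ be the geometric mean of the numbers $2^ie^{-h_{2^i}}$, $0\le i<J$. The bandwidth implies $h_{2^J}\le\log(2w2^J+1)\le J\log(4w+1)$. The arithmetic-geometric mean inequality, applied to the first $J$ terms of (26), now gives

$$\frac J{\Gamma\,(4w+1)^9}\le16(4w+1).$$

Since $h_t$ is nondecreasing,

$$\sum_{t\le T}e^{-h_t}\ge\frac12\sum_{i<J}2^ie^{-h_{2^i}}\ge\frac{J\Gamma}2\ge\frac{J^2}{32(4w+1)^{10}} .$$

This proves Theorem 3. ∎

## 6 COMPARISON WITH THE FUSION CENTER

### 6.1 Stability Limit: Proof of Theorem 1

**Upper bounds.** Use Theorem 2 with $m=\min\{M,\lfloor\kappa\rfloor\}$, and Lemma 1 with $R=C_0\Delta\log^2m$. If $M\le\kappa$, then $\Lambda\le\min\{2MR,\sqrt{\kappa R}\}$. If $M>\kappa$, then $\Lambda\le3/2+\sqrt{\kappa R}$, and the second term on the right of (7) is the smaller one. Both cases give the upper bound in (7).

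For part (c), use the given matrix at all times. Then $u_t\le1/M+\sigma^{2t}$, and Lemma 1 applies with $m=M$ and $R=\sigma^2/(1-\sigma^2)$.

**Lower bounds.** Consider a stable network, and put $F=1/\lambda-1/\lambda_{FC}$. Lemma 2 gives

$$1/\lambda\ge\sqrt{\kappa/(\Delta+1)}\ge2. \tag{27}$$

From (11) and (14), $F\ge\frac34\lambda\kappa D$. This is the same as $F(F+1/\lambda_{FC})\ge\frac34\kappa D$. Separate the cases $F\ge1/\lambda_{FC}$ and $F<1/\lambda_{FC}$, and use $\kappa\lambda_{FC}\ge\min\{M,\kappa\}$. It follows that

$$F\ge\tfrac38\min\big\{\sqrt{\kappa D},\ DM,\ D\kappa\big\}. \tag{28}$$

For any schedule, Lemma 2 allows $D=1/(\Delta+1)-1/M\ge1/(2\Delta+2)$. Since $\kappa\ge\Delta$, (28) gives the lower bound in (7).

For part (b), take $D$ from (15), and note that $\Delta\le2w$. All terms of (15) are nonnegative, and the first is at least $1/(2\Delta+2)$. Let $T=\min\{M,\lfloor1/\lambda\rfloor\}$. For $t\le T$ we have $\gamma^{t-1}\ge1/16$. Theorem 3 therefore gives $D\ge(c_w\log^2T-1)/16$. Combining the two bounds and using (27),

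$$D\ge c_wL^2,\qquad L=\log\min\{M,\kappa\}.$$

Thus $F\ge c_w\min\{\sqrt\kappa L,\ ML^2\}$. There are three cases.

- If $M\ge\kappa$, the minimum is $\sqrt\kappa\log\kappa$.
- If $\kappa^{1/4}\le M<\kappa$, then $L=\log M\ge\frac14\log\kappa$.
- If $M<\kappa^{1/4}$, the minimum is $M\log^2M$.

Each case gives (8). ∎

Adding $1/\lambda_{FC}=1/2+\kappa/(2M)$ to these bounds gives, for bounded degree,

$$c_\Delta\Big(\frac\kappa M+\sqrt\kappa\Big)\le\frac1{\lambda^*(G)}\le C_\Delta\Big(\frac\kappa M+\sqrt\kappa\log\kappa\Big). \tag{29}$$

Expanders attain the order on the left, and lines and rings attain the order on the right.

Also, $\lambda^*/\lambda_{FC}=1/(1+\lambda_{FC}\Lambda)$. This ratio tends to one on every bounded-degree network when $M\log M=o(\sqrt\kappa)$. By (8), it tends to one on lines and rings only under this condition.

For comparison, consider a fixed symmetric matrix $A$ on a line. The inequality $1-a^t\le t(1-a)$ on $[-1,1]$, applied to the eigenvalues of $A$, gives the standard bound $E(Y_t-Y_0)^2\le t$. An integer variable with second moment at most $t$ has entropy at most $\frac12\log[2\pi e(t+1/12)]$ [15]. Hence $e^{-h_t}\ge1/(5\sqrt t)$, and Lemma 2 gives

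$$\lambda\le C\kappa^{-2/3}. \tag{30}$$

On a long line, the periodic weights improve on all fixed symmetric weights by a factor of order at least $\kappa^{1/6}/\log\kappa$.

### 6.2 Learning Curves

For the FC, (9) reduces to

$$MSD_{FC}(n+1)=\Big(\gamma+\frac{\lambda^2\kappa}M\Big)MSD_{FC}(n)+\frac{\lambda^2}{M^2}\sum_j\nu_j(n)+N\sigma_q^2. \tag{31}$$

This is [1, eq. (45)] with uniform weights and time-varying powers. The next theorem shows when this scalar recursion describes every node of a network without an FC.

**Theorem 4.** *Use the schedule of Theorem 2 with $m=M$, and let $\varepsilon=C_0\Delta M^2\log^2M/\kappa$. Suppose that $\lambda\le(1-\eta)\lambda_{FC}$ and $\varepsilon\le\eta/8$ for some $0<\eta<1$. Suppose also that $\sup_{j,n}\nu_j(n)\le B\inf_{j,n}\nu_j(n)$ for some $B\ge1$. Then*

$$\sup_n\max_k\big|MSD_k(n)-MSD_{FC}(n)\big|\le\frac{32(1+B)\,\varepsilon}\eta\,\sup_nMSD_{FC}(n). \tag{32}$$

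*The same bound holds with both suprema over $n$ replaced by upper limits.*

*Proof.* Let $R=C_0\Delta\log^2M$. Since $\lambda\le2M/\kappa$, we have $\lambda^2\kappa R\le4\varepsilon$. By (11),

$$\lambda^2\kappa\sum_t\gamma^{t-1}u_t\le1-\eta+4\varepsilon\le1-\eta/2 .$$

In particular, the network is stable.

Let $p$ be a row of $P_{n,n-t}$. The numbers $p_j^2-M^{-2}$ have a nonnegative sum, and each positive one is at most $2p_j(e_t-1/M)$. Hence

$$\sum_j|p_j^2-M^{-2}|\le4(e_t-1/M).$$

Subtract from (10) the same equation for the FC, in which every $P_{n,n-t}(k,j)$ equals $1/M$. Denote the left side of (32) by $\delta$, and put $\bar m=\sup_nMSD_{FC}(n)$. Then

$$\delta\le(1-\eta/2)\,\delta+4\lambda^2R\,(\kappa\bar m+\sup\nu).$$

From (31), $\bar m\ge\lambda\inf\nu/(2M)$. The last term is therefore at most $16(1+B)\varepsilon\bar m$, which gives (32). The kernels are summable and all sequences are bounded, so the argument also applies to upper limits. ∎

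### 6.3 Convergence Rate and Steady-State MSD

The same weights are useful far below the stability limit. Under the assumptions of Theorem 1, let

$$\lambda\le c_\Delta\min\{M/\kappa,\ 1/(\sqrt\kappa\log\kappa)\}.$$

Apply Theorem 2 with $m=\min\{M,\lfloor1/\lambda\rfloor\}$ and $R=C_0\Delta\log^2m$. For $c_\Delta$ small enough, $\lambda\le1/2$ and $\lambda\kappa/m+\lambda^2\kappa R\le1/4$.

Without noise and drift, divide (10) by $(1-\lambda)^n$. The resulting kernel has total mass at most $1/2$, so

$$m_0(1-\lambda)^{2n}\le MSD_k(n)\le2m_0(1-\lambda)^n. \tag{33}$$

The larger step-sizes thus give proportionally faster convergence.

If $\sigma_q=0$ and $\nu_j(n)=\nu$, then (10) gives

$$\limsup_n\max_kMSD_k(n)\le C_\Delta\,\nu\Big(\frac\lambda M+\lambda^2\log^2m\Big). \tag{34}$$

The first term is the order attained by the FC.

For bounded bandwidth, no doubly stochastic schedule improves the order of (34). Indeed, $\sum_jp_j^2\ge e^{-\mathsf H(p)}$ for every probability vector $p$. Averaging (10) over nodes and time shows that the left side of (34) is at least $\lambda^2\nu\sum_t\gamma^{t-1}e^{-h_t}$. This sum is at least $1/(2\lambda M)$. By Theorem 3 it is also at least $c_w\log^2m$.

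### 6.4 The DNLMS Algorithm

For the DNLMS algorithm, $\mu_j(n)=\xi/\|X_j(n)\|^2$. Assume that the i.i.d. entries of $S_j(n)$ are symmetric and that $E\|S_j(n)\|^{-2}<\infty$. The projection $S_jS_j^T/\|S_j\|^2$ then has mean $I/N$. It follows that (9) holds exactly, with

$$\lambda=\frac\xi N,\qquad\kappa=N-1,\qquad\nu_j(n)=\frac{N^2\sigma_{nj}^2\,E\|S_j(n)\|^{-2}}{\sigma_{xj}^2(n)}.$$

All results above were deduced from (9), so they apply with these substitutions.

## 7 CONCLUSIONS

This paper has studied the DLMS and DNLMS algorithms on connected bounded-degree networks with optimal time-varying doubly stochastic weights. The setting was the independence theory, with white inputs and a common normalized step-size. The findings are as follows.

1) The topology affects the stability limit by at most a factor of order $\log\kappa$. Lines and rings on one side, and expanders on the other, show that this is sharp.

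2) The mutual stabilization of the nodes saturates. No choice of weights gains more than order $\sqrt\kappa$ over an isolated node.

3) If $M\log M=o(\sqrt\kappa)$, explicit periodic weights recover the stability limit of the FC to first order. Under the conditions of Theorem 4, they also recover its learning curve at every node. On lines and rings, the stability limit cannot be recovered for larger networks.

The constants have not been optimized, so the results describe orders of growth for long filters. The schedule requires a common clock and advance knowledge of the graph. The necessity of the logarithm has been proved only for doubly stochastic weights. By (7), general stochastic weights could gain at most this logarithmic factor, and it remains open whether they gain more than a constant on a line.

## APPENDIX

**Exchanging and averaging on a segment**

We show that $n\ge2$ consecutive values on a line can be reversed, or replaced by their mean, in $2n-3$ rounds. Exact averaging by finitely many local steps is well known; see, e.g., [16].

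Perform passes $r=2,\dots,n$. Pass $r$ acts on the pairs $(p,p+1)$ for $p=r-1,\dots,1$, in this order. If every action is a swap, pass $r$ carries the $r$-th value to the front. The final result is the reversed segment.

For averaging, act on the pair $(p,p+1)$ by

$$\frac1{p+1}\begin{bmatrix}1&p\\p&1\end{bmatrix}. \tag{35}$$

Suppose that before pass $r$ the first $r-1$ nodes hold their mean $a$, and node $r$ holds $b$. By downward induction on $p$, the pair $(p,p+1)$ holds $a$ and $a+(p+1)(b-a)/r$ when it is reached. The block (35) changes these values to $a+p(b-a)/r$ and $a+(b-a)/r$. After the pass, the first $r$ nodes all hold $a+(b-a)/r$, which is their mean.

Execute action $(r,p)$ in round $2r-p-2$. Actions in the same round have distinct values of $p$ of equal parity, so they are disjoint. Actions that share a node keep their original order. The last round is $2n-3$.

Two adjacent groups in Section 4.2 occupy $n\le2g+2$ nodes, and reversing them exchanges the groups. Hence $4g+1$ rounds suffice for either kind of stage.
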